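\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vek}{vec}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\vA}{\bm{A}}\newcommand{\vB}{\bm{B}}\newcommand{\vC}{\bm{C}}
\newcommand{\vF}{\bm{F}}\newcommand{\vG}{\bm{G}}\newcommand{\vI}{\bm{I}}
\newcommand{\vM}{\bm{M}}\newcommand{\vP}{\bm{P}}\newcommand{\vR}{\bm{R}}
\newcommand{\vS}{\bm{S}}\newcommand{\va}{\bm{a}}\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}\newcommand{\vw}{\bm{w}}\newcommand{\vx}{\bm{x}}
\newcommand{\vxi}{\bm{\xi}}
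\newcommand{\Gh}{\hat{\bm{G}}}
\newcommand{\Ut}{\tilde{\bm{U}}}
\newcommand{\Vt}{\tilde{\bm{V}}}
\newcommand{\ut}{\tilde{\bm{u}}}
\newcommand{\Sw}{\bm{\Sigma}_w}
\newcommand{\Gw}{\bm{\Gamma}_w^{\infty}}

\title{Learning Linear Dynamics from Bilinear Observations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-time guarantees of Sattar, Jedra and Dean for identifying a stable linear system whose output is bilinear in the state and the input. We give a self-contained proof, about two pages long, of their data-dependent error bound, their persistence of excitation theorem, and the resulting sample complexity bound. For fixed inputs, the error is the length of a projection of the residual, so no covariance between different noise terms has to be computed. For random inputs, we follow a soft minimum of the eigenvalues of the Gram matrix, using the Sherman--Morrison formula once per row. This treats bounded and heavy-tailed inputs together, needs no covering, and removes a logarithmic factor in the heavy-tailed case. The only tail bound we invoke is Markov's inequality.
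\end{abstract}

\section{Introduction}\label{sec:intro}

An input that is used to measure a system may also move it. A recommendation, for example, reveals something about a user's preferences and can change them. A basic model of this situation has a hidden state with linear dynamics, and an output that is bilinear in the state and the input. Sattar, Jedra and Dean~\cite{SJD} proved that least squares learns the Markov parameters of this model from one trajectory, even when the noise has only two moments. The state-space matrices can then be recovered by the Ho--Kalman algorithm, as for linear observations~\cite{OO}.

In this paper, we give a simpler proof of that result. The original analysis has two parts. The first, which builds on the second-moment approach of~\cite{MJSS}, derives the exact autocovariance of the effective noise. From it, the authors bound the covariance matrix of the estimator and apply a multivariate Chebyshev inequality. The second part bounds the Gram matrix from below by two separate arguments, one for bounded inputs and one for heavy-tailed inputs. Each combines a scalar concentration inequality with a net of the sphere, and so must also control the largest eigenvalue. Later work treats bilinear state transitions~\cite{SJFD}, and obtains better dependence on the confidence level for Rademacher inputs through martingale inequalities~\cite{CSJFD}. The recent tutorial~\cite{tutorial} unifies these results by means of blocking, one-sided Bernstein bounds, nets and self-normalized martingales. All three later works assume sub-Gaussian noise, so their error bounds do not contain those of~\cite{SJD}.

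Our treatment of the Gram matrix belongs to the literature on sample covariance matrices with independent heavy-tailed rows. Their smallest eigenvalue has been bounded by the small-ball method~\cite{KM}, by PAC-Bayesian smoothing~\cite{Oliveira}, and by Gaussian comparison~\cite{Tropp}. Up to constants, the inequality we need (Lemma~\ref{lem:lower}) is Oliveira's~\cite{Oliveira}, and we prove it from scratch. The closest proofs are those of Srivastava and Vershynin~\cite{SV} and Yaskov~\cite{Yaskov}, who apply the barrier method of Batson, Spielman and Srivastava~\cite{BSS} to random rows. They require a lemma that says how far the barrier may advance after each row; see~\cite[Lemma~4.1]{Yaskov}. We avoid that lemma by maximizing over the position of the barrier. The resulting potential is the dual form of the $\ell_{1/2}$-regularized problem that Allen-Zhu, Liao and Orecchia~\cite{ALO} used for spectral sparsification.

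\medskip
\noindent{\bf Contributions:} We prove the three theorems of~\cite{SJD} on learning Markov parameters (Theorems~3.1, 3.3 and~3.4 there), with explicit constants. None of the results cited above is used in the proofs.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item {\bf Data-dependent bound:} We split the residual into four pieces \emph{before} taking moments, and bound the projection of each piece separately. This replaces the autocovariance formula, the covariance theorem and the conditional mean lemma of~\cite{SJD}, together with the three appendix sections that prove them.
\item {\bf Persistence of excitation:} One potential function replaces both covering arguments, and the largest eigenvalue plays no role. For heavy-tailed inputs, the term $d\log(1+16d/\delta)$ in the required trajectory length improves to order $d$, where $d$ is the number of unknowns.
\item {\bf Sample complexity:} We obtain an error bound for every history length $L$. It gives the rate of~\cite{SJD} under the condition on $L$ derived in their proof. The condition printed in their statement is slightly different and needs a correction (Remark~\ref{rem:L}).
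\end{itemize}
Section~\ref{sec:problem} describes the model, and Section~\ref{sec:results} states the theorems. The complete proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\vv\|_{\vM}=(\vv^\top\vM\vv)^{1/2}$. The symbols $\rho(\vA)$, $\vek$ and $\otimes$ stand for the spectral radius, column stacking and the Kronecker product. A random vector $\va$ is isotropic if $\E[\va\va^\top]=\vI$. The signs $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{Problem Formulation}\label{sec:problem}

The system starts at $\vx_0=0$ and obeys
\begin{equation}\label{eq:system}
\vx_{t+1}=\vA\vx_t+\vB\vu_t+\vw_t,\qquad y_t=\vu_t^\top\vC\vx_t+z_t .
\end{equation}
The state $\vx_t\in\R^n$ and the noises $\vw_t\in\R^n$, $z_t\in\R$ are hidden. We observe the inputs $\vu_t\in\R^p$ and outputs $y_t\in\R$ for $0\le t\le T$. Fix a history length $1\le L<T$ and put
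\[
\vG:=\begin{bmatrix}\vC\vB&\vC\vA\vB&\cdots&\vC\vA^{L-1}\vB\end{bmatrix},\qquad
\vF:=\begin{bmatrix}\vC&\vC\vA&\cdots&\vC\vA^{L-1}\end{bmatrix}.
\]
The task is to estimate the matrix $\vG$ of Markov parameters.

\subsection{Least Squares Estimation}
Let $N:=T-L$ and $d:=p^2L$. For $L<t\le T$, let $\bar\vu_{t-1}$ be the column obtained by stacking $\vu_{t-1},\dots,\vu_{t-L}$, and define $\bar\vw_{t-1}$ in the same way. The covariate $\ut_t:=\bar\vu_{t-1}\otimes\vu_t\in\R^d$ satisfies $\ut_t^\top\vek(\vG)=\vu_t^\top\vG\bar\vu_{t-1}$. Let $\Ut\in\R^{N\times d}$ have rows $\ut_t^\top$, and let $\bm y\in\R^N$ have entries $y_t$. When the Gram matrix $\Vt:=\Ut^\top\Ut$ is invertible, the least-squares estimate and its error are
\begin{equation}\label{eq:ls}
\vek(\Gh):=\Vt^{-1}\Ut^\top\bm y,\qquad
\vek(\Gh-\vG)=\Vt^{-1}\Ut^\top\bm\zeta,\qquad\text{where }\ \bm\zeta:=\bm y-\Ut\vek(\vG).
\end{equation}

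\section{Main Results on Learning Markov Parameters}\label{sec:results}

We work in the setting of~\cite{SJD}, first with fixed inputs and then with random ones.

\subsection{Data-dependent Error Bounds}

\begin{assumption}[Stability]\label{as:stable}
We have $\rho(\vA)<1$.
\end{assumption}
Fix $\rho\in(\rho(\vA),1)$ and let $\phi:=\sup_{k\ge0}\|\vA^k\|/\rho^k$. Then $1\le\phi<\infty$.

\begin{assumption}[Noise]\label{as:noise}
The sequences $\{\vw_t\}$ and $\{z_t\}$ are i.i.d.\ and centered, with finite second moments $\Sw:=\E[\vw_t\vw_t^\top]$ and $\sigma_z^2:=\E[z_t^2]$. The inputs are deterministic, or independent of the noise.
\end{assumption}
Let $\Gw:=\sum_{i\ge0}\vA^i\Sw(\vA^i)^\top$. Given a bound $\beta$ on the inputs, we use the noise levels of~\cite{SJD},
\[
\sigma_w^2:=\|\Sw\|\|\vF\|_F^2\Big(1+\frac{\phi\rho^L}{1-\rho}\Big),\qquad
\sigma_e^2:=\frac{\phi\|\Gw\|\|\vC\vA^L\|^2}{1-\rho},\qquad
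\Xi:=\sigma_z^2+\sigma_w^2\beta^2L+\sigma_e^2\beta^2 ,
\]
and the bias constant $\alpha:=\beta^2\|\vB\|\|\vC\|\phi/(1-\rho)$.

\begin{theorem}[Data-dependent bound]\label{thm:data}
Let Assumptions~\ref{as:stable} and~\ref{as:noise} hold, and let $\delta\in(0,1)$. For any fixed inputs with $\max_{0\le t\le T}\|\vu_t\|\le\beta$ and $\Vt\succ0$, with probability at least $1-\delta$,
\[
\|\vek(\Gh-\vG)\|_{\Vt}\le\sqrt{\frac{6d\,\Xi}{\delta}}+\alpha\rho^L\sqrt N .
\]
\end{theorem}
This gives~\cite[Theorem~3.1]{SJD}, where $\|\vB\|\|\vC\|$ is replaced by its upper bound $K^2$, with $K:=\max\{\|\vB\|,\|\vC\|\}$. The proof is in Section~\ref{sec:proof-data}.

\subsection{Sample Complexity and Persistence of Excitation}

\begin{assumption}[Inputs]\label{as:input}
The inputs are i.i.d., centered and isotropic. In addition, either
\begin{enumerate}[label={\rm(\alph*)},noitemsep,topsep=2pt]
\item $\|\vu_t\|\le\beta$ almost surely, or
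\item $\E[(\vv^\top\ut_t)^4]\le m_4$ for every unit vector $\vv\in\R^d$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Persistence of excitation]\label{thm:pe}
Let Assumption~\ref{as:input} hold, and put $\gamma=\beta^4L$ in case {\rm(a)} and $\gamma=m_4$ in case {\rm(b)}. If $\delta\in(0,1)$ and
\begin{equation}\label{eq:burn}
N\ge48\,\gamma\,(L+1)\Big(2d+\log\frac{L+1}{\delta}\Big),
\end{equation}
then $\lmin(\Vt)\ge N/2$ with probability at least $1-\delta$.
\end{theorem}
In~\cite[Theorem~3.3]{SJD}, the conclusion is $\lmin(\Vt)\ge N/4$ and the hypothesis is $N\gtrsim\gamma(L+1)\big(\gamma_2d+\log(2(L+1)/\delta)\big)$. There $\gamma_2=1$ in case (a) and $\gamma_2=\log(1+16d/\delta)$ in case (b). Theorem~\ref{thm:pe} allows $\gamma_2=1$ in both cases. We prove it in Section~\ref{sec:proof-pe}. Together, the two theorems give the rate of estimation.

\begin{theorem}[Sample complexity]\label{thm:rate}
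Let Assumptions~\ref{as:stable}, \ref{as:noise} and~\ref{as:input}{\rm(a)} hold. Let $\delta\in(0,1)$, and suppose that \eqref{eq:burn} holds with $\gamma=\beta^4L$ and with $\delta/2$ in place of $\delta$. Then, with probability at least $1-\delta$, we have $\Vt\succ0$ and
\[
\|\Gh-\vG\|_F\le5\varepsilon+2\alpha\rho^L,\qquad\text{where}\quad
\varepsilon:=\sqrt{\frac{p^2L\,(\sigma_z^2+\sigma_w^2\beta^2L+\sigma_e^2\beta^2)}{\delta\,(T-L)}} .
\]
In particular, this bound is at most $7\varepsilon$ if $\alpha\rho^L\le\varepsilon$, that is, if $L\ge\log(\alpha/\varepsilon)/\log(1/\rho)$.
\end{theorem}

\begin{remark}[The condition on $L$]\label{rem:L}
The proof of~\cite[Theorem~3.4]{SJD} obtains $\|\Gh-\vG\|_F\lesssim\varepsilon$ under the condition $2\alpha\rho^L\le\varepsilon$, and Theorem~\ref{thm:rate} recovers this in full. The statement there instead prints $L\gtrsim\log(\alpha_K/\varepsilon^2)/\log(1/\rho)$, where $\alpha_K:=\beta^2K^2\phi/(1-\rho)\ge\alpha$. With an implied constant of at least one, this gives $\alpha\rho^L\le\varepsilon^2$. Hence Theorem~\ref{thm:rate} also yields the printed version whenever $\varepsilon\le1$. For unrestricted $\varepsilon$ the printed version is false, as Appendix~\ref{app:L} shows.
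\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Learning Markov Parameters (Data-Dependent Bounds)}\label{sec:proof-data}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Let $\vP:=\Ut\Vt^{-1}\Ut^\top$, an orthogonal projection of rank $d$. By \eqref{eq:ls},
\[
\|\vek(\Gh-\vG)\|_{\Vt}=\|\Ut\vek(\Gh-\vG)\|=\|\vP\bm\zeta\| .
\]

\noindent$\bullet$ {\bf Step 1) Splitting the residual:} Let $\vxi_t:=\sum_{i=0}^{t-1}\vA^i\vw_{t-1-i}$ be the part of the state driven by noise. Unrolling \eqref{eq:system} gives $\bm\zeta=\bm b+\bm h+\bm e+\bm z$, where for $L<t\le T$,
\[
b_t:=\sum_{i=L}^{t-1}\vu_t^\top\vC\vA^i\vB\vu_{t-1-i},\qquad
h_t:=\vu_t^\top\vF\bar\vw_{t-1},\qquad
e_t:=\vu_t^\top\vC\vA^L\vxi_{t-L}.
\]
Summing a geometric series gives $|b_t|\le\alpha\rho^L$. Hence $\|\vP\bm b\|\le\|\bm b\|\le\alpha\rho^L\sqrt N$.

\smallskip
\noindent$\bullet$ {\bf Step 2) Row sums:} The norm of a symmetric matrix is at most its largest absolute row sum. Thus any square-integrable random vector $\bm r\in\R^N$ satisfies
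\begin{equation}\label{eq:rows}
\E\|\vP\bm r\|^2=\tr\big(\vP\,\E[\bm r\bm r^\top]\big)\le d\,\|\E[\bm r\bm r^\top]\|\le d\,\max_t\sum_s|\E[r_sr_t]| .
\end{equation}
We bound the row sums for each of the three random pieces.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For $\bm z$, they equal $\sigma_z^2$.
\item For $\bm h$, we have $\E[h_t^2]\le\beta^2\|\vF\|^2\|\Sw\|\le\beta^2\sigma_w^2$, and $\E[h_sh_t]=0$ when $|s-t|\ge L$. By Cauchy--Schwarz, the row sums are at most $2L\beta^2\sigma_w^2$.
\item For $\bm e$, note that $\E[\vxi_t\vxi_s^\top]=\vA^{t-s}\E[\vxi_s\vxi_s^\top]$ when $t\ge s$, and that $\E[\vxi_s\vxi_s^\top]\preceq\Gw$. Hence $|\E[e_se_t]|\le\beta^2\|\vC\vA^L\|^2\|\Gw\|\phi\rho^{|t-s|}$, and the row sums are at most $2\beta^2\sigma_e^2$.
\end{enumerate}
By \eqref{eq:rows},
\[
\E\|\vP(\bm h+\bm e+\bm z)\|^2\le3\big(\E\|\vP\bm h\|^2+\E\|\vP\bm e\|^2+\E\|\vP\bm z\|^2\big)\le6d\,\Xi .
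\]
Markov's inequality gives $\|\vP(\bm h+\bm e+\bm z)\|\le\sqrt{6d\,\Xi/\delta}$ with probability at least $1-\delta$. Adding the bound on $\|\vP\bm b\|$ proves the theorem.
\end{proof}

\subsection{Persistence of Excitation (Data-Independent Bounds)}\label{sec:proof-pe}

We first treat independent rows. The smallest eigenvalue need not increase when a row is added. We therefore follow a lower bound for it that increases, on average, by a constant with every row.

\begin{lemma}[Independent rows]\label{lem:lower}
Let $\va_1,\dots,\va_k$ be independent copies of an isotropic vector $\va\in\R^d$ with $\E[(\vv^\top\va)^4]\le\gamma$ for all unit vectors $\vv$. Then $\vM_k:=\sum_{i=1}^k\va_i\va_i^\top$ satisfies
\[
\PP\big(\lmin(\vM_k)\le k/2\big)\le\exp\Big(2d-\frac{k}{24\gamma}\Big).
\]
\end{lemma}

\begin{proof}
Put $\theta:=1/(6\gamma)$ and $\eta:=d/\theta^2$.

\smallskip
\noindent$\bullet$ {\bf Step 1) A soft minimum:} For a symmetric $d\times d$ matrix $\vM$, define
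\begin{equation}\label{eq:psi}
\Psi(\vM):=\max_{\ell<\lmin(\vM)}\Big\{\ell-\eta\tr\big[(\vM-\ell\vI)^{-1}\big]\Big\}.
\end{equation}
The maximum is attained, because the objective tends to $-\infty$ at both ends of the interval. We have $\Psi(\vM)\le\lmin(\vM)$ and $\Psi(\bm 0)=-\min_{s>0}(s+\eta d/s)=-2d/\theta$.

Fix $\vM$, let $\ell$ be a maximizer, and let $\vR:=(\vM-\ell\vI)^{-1}\succ0$. The derivative of the objective vanishes at $\ell$, so
\begin{equation}\label{eq:R}
\eta\tr(\vR^2)=1,\qquad\text{and therefore}\qquad\tr\vR\le\sqrt{d\tr(\vR^2)}=\theta .
\end{equation}

\noindent$\bullet$ {\bf Step 2) Adding one row:} The same $\ell$ is admissible in \eqref{eq:psi} for $\vM+\va\va^\top$. The Sherman--Morrison formula $(\vR^{-1}+\va\va^\top)^{-1}=\vR-\vR\va\va^\top\vR/(1+\va^\top\vR\va)$ thus gives
\[
\Psi(\vM+\va\va^\top)\ge\Psi(\vM)+\frac{X}{1+Y},\qquad X:=\eta\,\va^\top\vR^2\va\ge0,\quad Y:=\va^\top\vR\va\ge0 .
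\]
For any $\vS\succeq0$, diagonalizing $\vS$ and using the triangle inequality in $L^2$ shows that $\E[(\va^\top\vS\va)^2]\le\gamma(\tr\vS)^2$. By isotropy, \eqref{eq:R} and Cauchy--Schwarz, we get
\[
\E[X]=1,\qquad\E[X^2]\le\gamma,\qquad\E[XY]\le\gamma\theta .
\]
Now use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $X-XY\le X/(1+Y)\le X$:
\[
\E\big[e^{-\theta X/(1+Y)}\big]\le1-\theta\,\E[X-XY]+\frac{\theta^2}{2}\E[X^2]\le1-\theta+\frac32\gamma\theta^2=1-\frac{3\theta}{4}.
\]
Hence $\E\,e^{-\theta\Psi(\vM+\va\va^\top)}\le e^{-3\theta/4}e^{-\theta\Psi(\vM)}$ for every fixed $\vM$.

\smallskip
\noindent$\bullet$ {\bf Step 3) Iterating:} By independence, we may apply this $k$ times starting from $\vM=\bm0$, which gives
\[
\E\,e^{-\theta\lmin(\vM_k)}\le\E\,e^{-\theta\Psi(\vM_k)}\le e^{2d-3\theta k/4}.
\]
By Markov's inequality, $\PP(\lmin(\vM_k)\le k/2)\le e^{2d-\theta k/4}$, and $\theta/4=1/(24\gamma)$.
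\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pe}]
The inputs are independent, centered and isotropic, so $\E[\ut_t\ut_t^\top]=\vI_{pL}\otimes\vI_p=\vI_d$. Also, $\E[(\vv^\top\ut_t)^4]\le\gamma$ for all unit $\vv$. In case (b) this is the hypothesis. In case (a) it follows from $(\vv^\top\ut_t)^2\le\|\ut_t\|^2\le\beta^4L$ and isotropy. In particular $\gamma\ge1$, so \eqref{eq:burn} implies $N\ge L+1$.

As in~\cite{SJD}, group the times $L<t\le T$ by their residue modulo $L+1$. Since $\ut_t$ depends only on $\vu_{t-L},\dots,\vu_t$, the rows within a group are i.i.d. The size $k_j$ of group $j$ satisfies
\[
k_j\ge\Big\lfloor\frac N{L+1}\Big\rfloor\ge\frac{N}{2(L+1)}\ge24\gamma\Big(2d+\log\frac{L+1}\delta\Big).
\]
By Lemma~\ref{lem:lower}, the Gram matrix of group $j$ dominates $(k_j/2)\vI$, except with probability at most $\delta/(L+1)$. Taking a union bound and summing over the groups gives $\Vt\succeq(N/2)\vI$ with probability at least $1-\delta$.
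\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Theorem~\ref{thm:pe}, the inputs satisfy $\Vt\succeq(N/2)\vI$ with probability at least $1-\delta/2$. Condition on any such inputs, which leaves the law of the noise unchanged. By Theorem~\ref{thm:data}, with conditional probability at least $1-\delta/2$,
\[
\|\Gh-\vG\|_F\le\sqrt{2/N}\;\|\vek(\Gh-\vG)\|_{\Vt}\le\sqrt{24}\,\varepsilon+\sqrt2\,\alpha\rho^L\le5\varepsilon+2\alpha\rho^L.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

The guarantees of~\cite{SJD} for learning Markov parameters follow from the row-sum bound \eqref{eq:rows} and the rank-one update of the potential \eqref{eq:psi}. The argument also shows which hypotheses matter. Theorem~\ref{thm:data} uses only second moments of the noise. It remains true if each noise sequence is merely uncorrelated over time, with arbitrary dependence between the process noise and the measurement noise. Theorem~\ref{thm:pe} uses only that each row is an isotropic function of $L+1$ consecutive inputs, with bounded fourth moments.

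The proof does not remove the factor $L+1$ in \eqref{eq:burn}, which comes from treating the residue classes separately. Whether this factor can be dropped was asked in~\cite{SJD}, and we do not settle that question.

\appendix
\section{The Condition on the History Length}\label{app:L}

This appendix justifies the last sentence of Remark~\ref{rem:L}. It is not used in the proofs above.

Take $n=p=L=1$, $A=1/2$, $\rho=3/4$, $B=C=K$ and $w_t=0$. Let the inputs be independent uniform signs, so that $\beta=\phi=1$ and $\Vt=N$. Fix $\delta$, and fix any $T$ large enough for the trajectory length condition, which does not involve $K$. Let the $z_t$ be independent and uniform on $\{\pm\sigma_z\}$, with $\sigma_z=2K\sqrt{\delta N}$.

Then $\varepsilon=2K$ and $\alpha_K=4K^2=\varepsilon^2$. The printed condition on $L$ therefore holds, whatever its implied constant. On the other hand, \eqref{eq:ls} gives
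\[
\hat G-G=\frac{K^2S}{N}+\frac1N\sum_{t=2}^Tu_{t-1}u_tz_t,\qquad
S:=\sum_{t=2}^T\sum_{i=1}^{t-1}2^{-i}u_{t-1}u_{t-1-i}.
\]
Exactly one term of $S$ has $i=T-1$, so $2^{T-1}S$ is an odd integer. Thus, for every outcome,
\[
\frac{|\hat G-G|}{\varepsilon}\ge\frac{K}{2^{T}N}-\sqrt{\delta N},
\]
and the right side tends to infinity with $K$.

\end{document}
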